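# A Short Proof of the Convergence Rate of BiG-SAM for Bi-Level Optimization Problems with a Smoothed Inner Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the bi-level gradient sequential averaging method (BiG-SAM) when the inner objective is a sum of three convex functions: one smooth, one smoothable, and one proper and lower semicontinuous. Following Sabach and Shtern, Xiaoyin and Yang obtained an $\mathcal O(1/n)$ rate for the smoothed inner objective from a rate for the fixed-point residual. We give a direct proof, which evaluates the proximal gradient inequality at two points and adds the results. It applies whenever the smoothed problem has a minimizer, the step size is at most the reciprocal of the smoothness constant, the outer step is an $\eta$-contraction, and the averaging weights lie in $[0,1]$ and are $\mathcal O(1/n)$. For the standard weights, it also replaces a factor of order $(1-\eta)^{-2}$ in the known bound by one of order $(1-\eta)^{-1}$. With bounded level sets and a tuned smoothing parameter and step size, the $\mathcal O(1/\varepsilon^2)$ complexity for the original inner objective follows, for both smooth and nonsmooth strongly convex outer objectives.

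**Keywords:** Bi-Level Optimization, Sequential Averaging Method, Proximal Gradient Method, Potential Function, Smoothing

## 1. Introduction

A simple bi-level optimization problem uses one objective to choose among the minimizers of another. Its outer level is

$$\min_{x\in X^*}\omega(x),\tag{OP}$$

where $\omega$ is strongly convex and $X^*$ is the solution set of an inner problem. In the classical setting the inner problem is

$$\min_{x\in\mathbb R^d}\{f(x)+g(x)\},\tag{P1}$$

with $f$ and $g$ convex and $f$ smooth.

One line of work adds a vanishing multiple of $\omega$ to the inner objective, as in Solodov [1]. Another treats the two levels by separate steps. Beck and Sabach [2] obtained an $\mathcal O(1/\sqrt n)$ inner rate in this way. Sabach and Shtern [3] reached $\mathcal O(1/n)$ with BiG-SAM, an instance of the viscosity iteration studied by Xu [4]. Xiaoyin and Yang [5] combined BiG-SAM with the partial smoothing of Beck and Teboulle [6] to treat the inner problem

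$$\min_{x\in\mathbb R^d}\{H(x):=f(x)+h(x)+g(x)\},\tag{P2}$$

in which $h$ is a second nonsmooth convex term. Their main result is an $\mathcal O(1/n)$ rate for the smoothed objective ([5], Theorem 3.1), together with the resulting complexity bound for $H$ ([5], Theorem 3.2).

The proofs in [3] and [5] follow the same route. After bounding the iterates, they use nonexpansiveness to derive a recursion for the distance between successive iterates. A separate lemma on real sequences, fitted to the averaging weights, solves this recursion. The result is converted into a bound on the fixed-point residual, and then into a bound on function values.

The later simplifications and extensions that we know also concern the residual. Cheval and Leuştean [7] apply the sequence lemma to further iterations. Lieder [8] proves a sharp residual bound for Halpern's iteration, where the contraction is the constant map to the starting point. Chen [9] gives a short residual proof, with a viscosity version, that again solves a recursion involving differences of consecutive weights. Colao and Foglia [10] do estimate function values directly, but for an anchored gradient method with vanishing steps, where they obtain the rate $\mathcal O(\log n/\sqrt n)$.

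We show that the residual can be bypassed. An iterate of BiG-SAM has the form $x^n=\alpha_nz^n+(1-\alpha_n)y^n$, where $y^n$ comes from the inner step and $z^n$ from the outer step. Replacing $z^n$ by an inner minimizer gives a point within $\mathcal O(\alpha_n)$ of $x^n$ whose objective gap is at most $1-\alpha_n$ times that of $y^n$. Comparing the next proximal gradient step with this point, and with the minimizer itself, yields the rate. The argument needs no sequence lemma, no comparison of consecutive weights, and no nonexpansiveness of the proximal gradient mapping.

The ingredients are classical. The basic inequality is due to Beck and Teboulle [11], and the ball containing the iterates is the one used in [3] [4]. Testing at a convex combination of an iterate and a minimizer is a standard device for composite gradient methods [12], and the resulting inequality (3.6) has the form familiar from the Frank–Wolfe method. Our potential is the usual one for gradient descent [13], and an analogue of (3.5) appears in [10]. Our contribution is the observation that, with the test point above, the averaging step of BiG-SAM preserves a bound on this potential.

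Section 2 gives the assumptions and the basic inequality. Section 3 proves Theorems 3.1 and 3.2 of [5] with smaller constants. Section 4 treats a nonsmooth outer objective.

## 2. Motivation and Construction

We first replace (P2) by a problem of the form (P1).

**Definition 2.1.** [6] Let $\alpha,\beta>0$. A convex function $h:\mathbb R^d\to\mathbb R$ is *$(\alpha,\beta)$-smoothable* if, for each $\mu>0$, some convex function $h_\mu$ with $(\alpha/\mu)$-Lipschitz gradient satisfies $h_\mu\le h\le h_\mu+\beta\mu$.

**Assumption I.**

i) $f:\mathbb R^d\to\mathbb R$ is convex with $L_f$-Lipschitz gradient.

ii) $h:\mathbb R^d\to\mathbb R$ is convex and $(\alpha,\beta)$-smoothable.

iii) $g:\mathbb R^d\to(-\infty,\infty]$ is proper, lower semicontinuous and convex.

iv) Every level set $\{x:H(x)\le c\}$ is bounded.

Under this assumption $H$ attains its minimum, which we denote by $H_{\rm opt}$. For $\mu>0$, put $F_\mu=f+h_\mu$ and $L_\mu=L_f+\alpha/\mu$. The smoothed inner problem is

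$$\min_{x\in\mathbb R^d}\{H_\mu(x):=F_\mu(x)+g(x)\},\tag{Q}$$

and its objective satisfies

$$H_\mu\le H\le H_\mu+\beta\mu.\tag{2.1}$$

From now on $X^*$ is the solution set of (Q), as in [5]. It is nonempty under Assumption I, because $H_\mu$ is proper and lower semicontinuous and has bounded level sets by (2.1). We assume no inclusion between $X^*$ and the solution set of (P2).

For $0<\lambda\le1/L_\mu$, the proximal gradient mapping is

$$T(x)=\operatorname{prox}_{\lambda g}\big(x-\lambda\nabla F_\mu(x)\big),\qquad \operatorname{prox}_{\lambda g}(v)=\arg\min_u\Big\{g(u)+\frac{\|u-v\|^2}{2\lambda}\Big\}.\tag{2.2}$$

It takes values in $\operatorname{dom}g$. The only other fact we need about $T$ is the following inequality, which the earlier proofs also use.

**Lemma 2.1.** [11] Under Assumption I (i)–(iii), for $0<\lambda\le1/L_\mu$, $x\in\mathbb R^d$ and $u\in\operatorname{dom}g$,

$$2\lambda\big(H_\mu(T(x))-H_\mu(u)\big)+\|T(x)-u\|^2\le\|x-u\|^2.\tag{2.3}$$

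*Proof.* The point $T(x)$ minimizes the $(1/\lambda)$-strongly convex function

$$q(v)=F_\mu(x)+\langle\nabla F_\mu(x),v-x\rangle+g(v)+\frac{\|v-x\|^2}{2\lambda}.$$

Hence $q(T(x))+\|T(x)-u\|^2/(2\lambda)\le q(u)$. Since $\nabla F_\mu$ is $(1/\lambda)$-Lipschitz, $H_\mu(T(x))\le q(T(x))$. Since $F_\mu$ is convex, $q(u)\le H_\mu(u)+\|x-u\|^2/(2\lambda)$. These three inequalities give (2.3). □

For the outer objective we consider two settings.

**Assumption II.** $\omega:\mathbb R^d\to\mathbb R$ is $\sigma$-strongly convex, $\sigma>0$, with $L_\omega$-Lipschitz gradient.

**Assumption III.** $\omega:\mathbb R^d\to\mathbb R$ is $\sigma$-strongly convex, $\sigma>0$, and possibly nonsmooth.

## 3. BiG-SAM for Smooth Bi-Level Optimization

### 3.1. The General Framework

Let $S:\mathbb R^d\to\mathbb R^d$ be an $\eta$-contraction, meaning that $0\le\eta<1$ and $\|S(x)-S(y)\|\le\eta\|x-y\|$ for all $x,y$. Given $x^0\in\mathbb R^d$ and weights $\alpha_n\in[0,1]$, the sequential averaging method (SAM) computes

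$$y^n=T(x^{n-1}),\qquad z^n=S(x^{n-1}),\qquad x^n=\alpha_nz^n+(1-\alpha_n)y^n,\qquad n\ge1.\tag{3.1}$$

The weights used in [3] [5] are

$$\alpha_n=\min\Big\{\frac{2\gamma}{n(1-\eta)},1\Big\},\qquad\gamma\in(0,1].\tag{3.2}$$

As in those papers, for $p\in X^*$ we write

$$C_p=\max\Big\{\|x^0-p\|,\ \frac{\|p-S(p)\|}{1-\eta}\Big\},\qquad J=\Big\lfloor\frac2{1-\eta}\Big\rfloor.$$

### 3.2. SAM with a Smooth Outer Objective

Under Assumption II, BiG-SAM is (3.1) with

$$S=I-s\nabla\omega,\qquad 0<s\le\frac2{\sigma+L_\omega},\qquad\eta=\Big(1-\frac{2s\sigma L_\omega}{\sigma+L_\omega}\Big)^{1/2}.$$

We recall why this gradient step is an $\eta$-contraction. Put $v=x-y$ and $w=\nabla\omega(x)-\nabla\omega(y)$. By ([14], Theorem 2.1.12), Assumption II implies $(\sigma+L_\omega)\langle v,w\rangle\ge\sigma L_\omega\|v\|^2+\|w\|^2$. Therefore

$$\|v-sw\|^2\le\eta^2\|v\|^2+s\Big(s-\frac2{\sigma+L_\omega}\Big)\|w\|^2\le\eta^2\|v\|^2.$$

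### 3.3. The Global Convergence Rate

**Theorem 3.1.** Suppose that Assumption I (i)–(iii) holds, $\mu>0$, $0<\lambda\le1/L_\mu$ and $p\in X^*$. Let $S$ be an $\eta$-contraction, and let the weights $\alpha_n\in[0,1]$ satisfy $n\alpha_n\le a$ for all $n\ge1$. Then the iterates (3.1) satisfy

$$H_\mu(y^n)-H_\mu(p)\le\frac{(1+a)C_p^2}{2\lambda n},\qquad n\ge1.\tag{3.3}$$

In particular, for the weights (3.2) with any $\gamma\in(0,1]$,

$$H_\mu(y^n)-H_\mu(p)\le\frac{3C_p^2}{2(1-\eta)\lambda n}\le\frac{2C_p^2(J+2)}{(n+1)(1-\eta)\lambda},\qquad n\ge1.\tag{3.4}$$

*Proof.* Let $B$ be the closed ball with center $p$ and radius $C=C_p$. Taking $u=p$ in (2.3) shows that $T(B)\subseteq B$. Also $S(B)\subseteq B$, since $\|S(x)-p\|\le\eta\|x-p\|+\|S(p)-p\|\le C$ for $x\in B$. As $B$ is convex and contains $x^0$, it contains every $x^n$, $y^n$ and $z^n$.

Put $e_n=2\lambda(H_\mu(y^n)-H_\mu(p))$. For $n\ge1$, apply (2.3) twice with $x=x^n$. The choice $u=p$ and convexity of the squared norm give

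$$e_{n+1}+\|y^{n+1}-p\|^2\le\|x^n-p\|^2\le(1-\alpha_n)\|y^n-p\|^2+\alpha_nC^2.\tag{3.5}$$

The choice $u=\alpha_np+(1-\alpha_n)y^n$, for which $x^n-u=\alpha_n(z^n-p)$, and convexity of $H_\mu$ give

$$e_{n+1}\le2\lambda\big(H_\mu(u)-H_\mu(p)\big)+\|x^n-u\|^2\le(1-\alpha_n)e_n+\alpha_n^2C^2.\tag{3.6}$$

Add $n$ times (3.6) to (3.5). With $V_n=ne_n+\|y^n-p\|^2$ and $n\alpha_n\le a$, we obtain

$$V_{n+1}\le(1-\alpha_n)V_n+\alpha_n(1+a)C^2.$$

Moreover $V_1\le C^2$, by (2.3) with $x=x^0$ and $u=p$. By induction $ne_n\le V_n\le(1+a)C^2$ for all $n$, which is (3.3).

For the weights (3.2), take $a=2/(1-\eta)$, so that $1+a\le3/(1-\eta)$. This gives the first inequality in (3.4). The second follows from $n+1\le2n$ and $3\le2(J+2)$. □

When $p$ is the solution $x^*_{op}$ of (OP), the last bound in (3.4) is exactly Theorem 3.1 of [5]. The proofs in [3] [5] are written for $\gamma=1$, while the one above covers all $\gamma\in(0,1]$ at once. For $a=0$ and the constant map $S\equiv x^0$, (3.3) is the classical proximal gradient bound $\|x^0-p\|^2/(2\lambda n)$.

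**Remark 3.1.** As a bound for all $n$ and all $\eta$-contractions, the first inequality in (3.4) is sharp within a factor of 3. Take $d=1$, $F_\mu=0$, $g(x)=|x|/2$, $\lambda=\gamma=1$, $x^0=1$ and $S(x)=\eta x+1-\eta$. Then $p=0$, $C_p=1$, and $x^n=1$ for $n\le J$. At $n=J+1>2/(1-\eta)$ we have $y^n=1/2$, so the gap is $1/4$, while the bound is less than $3/4$.

We now return to the unsmoothed objective. The choice of $\mu$ below is that of [5] [6].

**Theorem 3.2.** Suppose that Assumption I holds and $S$ is an $\eta$-contraction. Given $\varepsilon>0$, run (3.1) with the weights (3.2) and

$$\mu=\sqrt{\frac\alpha\beta}\,\frac{\varepsilon}{\sqrt{\alpha\beta}+\sqrt{\alpha\beta+L_f\varepsilon}},\qquad\lambda=\frac1{L_\mu}.\tag{3.7}$$

Let $\Gamma\ge C_p$ for some $p\in X^*$. Then $H(y^n)-H_{\rm opt}\le\varepsilon$ for every $n\ge1$ with

$$n\ge\frac32\cdot\frac{\Gamma^2\big(2\sqrt{\alpha\beta}+\sqrt{L_f\varepsilon}\big)^2}{\varepsilon^2(1-\eta)}.\tag{3.8}$$

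Furthermore, fix $\bar\varepsilon>0$ and $y^0\in\operatorname{dom}g$, and let $R$ bound the norm on $\{x:H(x)\le H(y^0)+\bar\varepsilon/2\}$. Then the following choice is admissible for all $\varepsilon\in(0,\bar\varepsilon)$:

$$\Gamma=\max_{\|v\|\le R}\ \max\Big\{\|v-x^0\|,\ \frac{\|v-S(v)\|}{1-\eta}\Big\}.\tag{3.9}$$

*Proof.* Let $\tau=\mu\sqrt{\beta/\alpha}$. By (3.7),

$$L_f\tau^2+2\sqrt{\alpha\beta}\,\tau=\varepsilon,\qquad\tau\ge\frac{\varepsilon}{2\sqrt{\alpha\beta}+\sqrt{L_f\varepsilon}}.$$

Thus (3.8) implies $3C_p^2/(2(1-\eta)n)\le\tau^2$. By (2.1) we have $H_\mu(p)\le H_{\rm opt}$, and (2.1) and (3.4) give

$$H(y^n)-H_{\rm opt}\le H_\mu(y^n)-H_\mu(p)+\beta\mu\le\Big(L_f+\frac\alpha\mu\Big)\tau^2+\beta\mu=L_f\tau^2+2\sqrt{\alpha\beta}\,\tau=\varepsilon.$$

For the last claim, note that $\beta\mu=\sqrt{\alpha\beta}\,\tau\le\varepsilon/2$. Hence $H(p)\le H_\mu(p)+\beta\mu\le H(y^0)+\bar\varepsilon/2$, so $\|p\|\le R$ and $C_p\le\Gamma$. □

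**Remark 3.2.** Theorem 3.2 of [5] has the larger factor $2(J+2)$ in place of $3/2$ in (3.8). Its step size $\lambda=1/L_\mu$ is fixed within its proof. The formula for $\Gamma$ printed there uses the scalar radius $R$ as if it were a vector, and we read it as (3.9). That proof uses $\Gamma$ only through the inequality $\Gamma\ge C_{x^*_{op}}$, and our statement covers every such $\Gamma$.

## 4. BiG-SAM for Nonsmooth Bi-Level Optimization

Under Assumption III, the outer gradient step is taken on the Moreau envelope

$$M_{s\omega}(x)=\min_u\Big\{\omega(u)+\frac{\|u-x\|^2}{2s}\Big\},\qquad s>0,$$

as in [3] [5]. This amounts to using $S=I-s\nabla M_{s\omega}=\operatorname{prox}_{s\omega}$ in (3.1).

Since $(x-S(x))/s\in\partial\omega(S(x))$, strong monotonicity of $\partial\omega$ gives

$$\langle x-y,S(x)-S(y)\rangle\ge(1+s\sigma)\|S(x)-S(y)\|^2.$$

By the Cauchy–Schwarz inequality, $S$ is a contraction with $\eta=1/(1+s\sigma)$. Theorems 3.1 and 3.2 therefore apply.

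**Proposition 4.1.** Suppose that Assumptions I and III hold. Let $\varepsilon,\delta,\ell_\omega>0$, $s=2\delta/\ell_\omega^2$ and $S=\operatorname{prox}_{s\omega}$. Choose the weights, $\mu$, $\lambda$ and $\Gamma$ as in Theorem 3.2. Then $H(y^n)-H_{\rm opt}\le\varepsilon$ for every $n\ge1$ with

$$n\ge\frac{3\Gamma^2\big(2\sqrt{\alpha\beta}+\sqrt{L_f\varepsilon}\big)^2}{2\varepsilon^2}\Big(1+\frac{\ell_\omega^2}{2\sigma\delta}\Big).\tag{4.1}$$

In addition, $0\le\omega(x^n)-M_{s\omega}(x^n)\le\delta$ whenever $\omega$ has a subgradient of norm at most $\ell_\omega$ at $x^n$.

*Proof.* Here $1/(1-\eta)=1+\ell_\omega^2/(2\sigma\delta)$, so (4.1) is (3.8). If $\xi\in\partial\omega(x)$ and $\|\xi\|\le\ell_\omega$, then

$$\omega(x)\ge M_{s\omega}(x)\ge\min_u\Big\{\omega(x)+\langle\xi,u-x\rangle+\frac{\|u-x\|^2}{2s}\Big\}=\omega(x)-\frac s2\|\xi\|^2\ge\omega(x)-\delta.\qquad\square$$

With $t=\ell_\omega^2/(2\sigma\delta)$, Proposition 4.1 of [5] has the factor $2(1+t)(2+t)$ where (4.1) has $\frac32(1+t)$.

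**Remark 4.1.** In [5], $\ell_\omega$ is a Lipschitz constant of $\omega$ on the whole space, which a strongly convex function cannot have. A local bound is enough, and it can be fixed before $s$ is chosen.

Indeed, if $\xi\in\partial\omega(p)$, then $p=S(p+s\xi)$, so

$$\frac{\|p-S(p)\|}{1-\eta}\le\frac{\eta s\|\xi\|}{1-\eta}=\frac{\|\xi\|}\sigma.$$

Let $\varepsilon<\bar\varepsilon$, let $R$ be as in Theorem 3.2, and let $G$ bound the subgradients of $\omega$ on $\{\|x\|\le R\}$. Then $\Gamma=\max\{\|x^0\|+R,\ G/\sigma\}$ is admissible and depends on neither $\varepsilon$ nor $s$. By the first paragraph of the proof of Theorem 3.1, all iterates lie in $\{\|x\|\le R+\Gamma\}$. If $\ell_\omega$ bounds the subgradients on this ball, the last assertion of Proposition 4.1 holds for every $n$.

## 5. Conclusion

The $\mathcal O(1/n)$ inner rate of BiG-SAM follows from an invariant ball and two instances of the proximal gradient inequality. This proves the rate and complexity theorems of [5] with smaller constants, and extends the rate for the smoothed objective to all weights in $[0,1]$ with $n\alpha_n$ bounded. The argument concerns inner function values. The rate of the fixed-point residual and the convergence of the iterates to the solution of (OP) are separate results [3] [4], which we neither use nor reprove.
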